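\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newproof{proof}{Proof}

\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\GL}{\mathrm{GL}_m}
\newcommand{\R}{\mathcal{R}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}
\title{The Galois group of the Sylvester-like matrix equation $AX+f(X)B=C$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When $f$ is the identity or the transpose, the unique solvability of $AX+f(X)B=C$ is decided by eigenvalue problems of the same order $m$ as the coefficients. We ask which other operators $f$ allow such a reduction. For every bijective linear operator $f$ on the complex $m\times m$ matrices, $m\ge2$, we determine the Galois group of the eigenvalues of the pencil $X\mapsto\lambda AX+f(X)B$ with generic $A$ and $B$. Unless $f(X)=PXQ$ or $f(X)=PX^\top Q$, it is the full symmetric group on $m^2$ letters. For $m\ge3$ it follows that, outside these two families, no eigenvalue of the generic pencil can be expressed by radicals and eigenvalue problems of order less than $m^2$. Extensions to periodic systems and to conjugate-linear operators are also given.
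\end{abstract}
\end{frontmatter}

\section{Introduction}
A linear matrix equation with an $m\times m$ unknown is a linear system of order $m^2$. The equations that matter most in control theory and in structured eigenvalue problems are nevertheless analysed and solved through eigenvalue problems of order $m$. This paper examines how far that is possible for the Sylvester-like matrix equation
\begin{align}\label{eq}
AX+f(X)B=C,
\end{align}
where $A,B,C,X\in\M:=\C^{m\times m}$, $m\ge2$, and $f:\M\to\M$ is a bijective linear operator. Two cases are classical.
\begin{itemize}
\item[1.] The Sylvester equation $AX+XB=C$ is uniquely solvable exactly when $A$ and $-B$ have disjoint spectra. It is solved by means of their Schur forms \cite{BS}.
\item[2.] The $\top$-Sylvester equation $AX+X^\top B=C$ is governed by the spectrum of the pencil $A-\lambda B^\top$ \cite{BK}. It is solved by means of the generalized Schur form \cite{DD}.
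\end{itemize}

Chiang \cite{Chiang} treated $f$ itself as a variable. He obtained spectral solvability conditions and closed-form solutions when $f$ has period two and preserves or reverses products. A linear operator of this kind is a similarity, possibly composed with the transpose. In \cite[Example~4.1]{Chiang} he also introduced the family of all $(m^2)!$ operators that permute the entries of $X$, and he analysed those members that preserve or reverse products. Necessary and sufficient spectral conditions have since been found for generalized equations and for periodic systems \cite{DIPR18,DIPR19,DI}. In all these results the unknown is only multiplied by matrices, transposed or conjugated.

We ask the converse question, which we have not found in the literature: \emph{for which $f$ can the spectrum of Eq.~\eqref{eq} be obtained from smaller eigenvalue problems?} By the spectrum we mean the roots of
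\begin{align}\label{Delta}
\Delta_f(\lambda;A,B):=\det\bigl(X\mapsto\lambda AX+f(X)B\bigr).
\end{align}
Eq.~\eqref{eq} is uniquely solvable if and only if $1$ is not a root. Regard the entries of $A$ and $B$ as indeterminates, and let $\Gamma_f$ be the Galois group of $\Delta_f$ over $K:=\C(A,B)$. We call $f$ \emph{standard} if $f(X)=PXQ$ or $f(X)=PX^\top Q$ for some nonsingular $P$ and $Q$. The main result, Theorem~\ref{main}, states that there are only three possibilities:
\begin{itemize}
\item[a.] if $f(X)=PXQ$, then $\Gamma_f\cong S_m\times S_m$;
\item[b.] if $f(X)=PX^\top Q$, then $\Gamma_f$ has order $2^{m-1}m!$;
\item[c.] for every other bijective linear $f$, $\Gamma_f=S_{m^2}$.
\end{itemize}
Cases (a) and (b) follow easily from the classical eigenvalue formulas. The new statement is (c). It requires no genericity of $f$, so it covers partial transposes, low-rank modifications of the identity and entry permutations whenever they are bijective and not standard. For $m\ge3$ it rules out any formula for the generic spectrum in terms of radicals and smaller eigenvalue problems (Corollary~\ref{tower}).

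In group-theoretic terms, $\Gamma_f$ is the Galois group of a generic element in a coset of the group of Kronecker products. For cosets of the identity component of an algebraic group, such Galois groups were described through Weyl groups by Lubotzky and Rosenzweig \cite{LR}. That theory needs the coset to normalize the subgroup, which here happens only for standard $f$. Symmetric Galois groups have also been obtained for noncommutative rational functions of generic matrices \cite[Proposition~3.3]{NC}, a setting without a fixed operator $f$.

Our plan, double transitivity together with a transposition, is the usual one and is familiar from Harris \cite{Harris}. The use of Newton polygons to find elements of a Galois group is also classical; see \cite{KS}. The work lies in carrying out both steps for every nonstandard $f$. For the first step we deflate one eigenvalue and degenerate the remaining problem to the cone of nilpotent matrices. For the second we show that only Young diagrams contribute to a suitable Newton polygon.

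We write $N:=m^2$, $\GL$ for the nonsingular matrices in $\M$, and $G:=\GL\times\GL$. The matrix units are $e_ie_j^\top$, and $\adj$ denotes the adjugate. The set $\R_r$ of matrices of rank at most $r$ is an irreducible variety of codimension $(m-r)^2$ in $\M$. Topological terms refer to the Zariski topology, except where limits are taken. A property is \emph{generic} if it holds on a dense open set.

Section~2 proves that $\Gamma_f$ is doubly transitive for nonstandard $f$. Section~3 constructs a transposition and completes the classification. Section~4 contains consequences and extensions, and Section~5 concludes. A combinatorial lemma is proved in the Appendix.

\section{Double transitivity on the spectrum of Eq.~\eqref{eq}}
We start from a theorem of Marcus and Moyls \cite{MM}.
\begin{Theorem}\label{MM}
A linear operator on $\M$ that maps every matrix of rank one to a matrix of rank one is standard.
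\end{Theorem}
The following consequence is well known.
\begin{Lemma}\label{rank}
If a bijective linear operator $f$ maps $\R_r$ into $\R_r$ for some $1\le r\le m-1$, then $f$ is standard.
\end{Lemma}
\begin{proof}
By irreducibility and dimension, $f(\R_r)=\R_r$. The singular locus of $\R_r$ is $\R_{r-1}$, so $f$ preserves that variety too. Repeating the argument gives $f(\R_1)=\R_1$, and Theorem~\ref{MM} applies. \qed
\end{proof}

It is convenient to work with
\[
T_{U,V}(X):=Uf(X)V,\qquad \chi(\lambda;U,V):=\det(\lambda-T_{U,V}).
\]
For $U=-A^{-1}$ and $V=B$ we have $\Delta_f=(\det A)^m\chi$. Hence $\Gamma_f$ is the Galois group of $\chi$ over $K=\C(U,V)$.

Call $\tilde f(X)=P_1f(P_2XQ_2)Q_1$ \emph{equivalent} to $f$ if the four matrices are nonsingular. The operator $X\mapsto U\tilde f(X)V$ is similar to $T_{P_2UP_1,\,Q_1VQ_2}$. Equivalent operators therefore have the same Galois group.

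If $U$ and $V$ have rank one, so does $T_{U,V}$. The trace of $T_{U,V}$ is a nonzero bilinear form in $(U,V)$. Thus there is a pair $(U_0,V_0)$ of rank-one matrices with
\begin{align}\label{rankone}
\chi(\lambda;U_0,V_0)=\lambda^{N-1}(\lambda-\tau),\qquad\tau\ne0.
\end{align}

In the rest of this section $f$ is bijective, linear and not standard. Let $\Omega$ be the set of $Z\in\M$ such that both $Z$ and $f(Z)$ are nonsingular.

\begin{Proposition}\label{irr}
For generic $(U,V)$, every eigenmatrix of $T_{U,V}$ belongs to $\Omega$. The polynomial $\chi$ is irreducible over $K$, and the map
\begin{align}\label{param}
(Z,W,t)\mapsto(U,V,\lambda)=\bigl(ZWf(Z)^{-1},\,tW^{-1},\,t\bigr)
\end{align}
from $\Omega\times\GL\times\C^*$ to $\mathcal H:=\{\chi=0\}\subset G\times\C$ has dense image.
\end{Proposition}
\begin{proof}
Suppose that $(U,V)\in G$ and $Uf(Z)V=\lambda Z$ with $Z\ne0$. Then $\lambda\neq0$, and $Z$ and $f(Z)$ have the same rank $r$.

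Let $r<m$. By Lemma~\ref{rank}, $Z$ lies in a proper closed subset of $\R_r$, so the pairs $(Z,\lambda)$ form a set of dimension at most $\dim\R_r$. For given $(Z,\lambda)$, the pairs $(U,V)$ form a coset of a stabilizer in $G$, of dimension $2N-\dim\R_r$. The quadruples $(U,V,\lambda,Z)$ thus form a set of dimension at most $2N$. Since $Z$ may be rescaled, its image in $G$ has dimension at most $2N-1$. This proves the first claim.

The quadruples with $r=m$ are exactly those given by \eqref{param}. Hence the image of \eqref{param} contains all points of $\mathcal H$ over a dense open subset of $G$. As $\chi$ is monic in $\lambda$, every component of $\mathcal H$ maps onto $G$. The image is therefore dense, and $\mathcal H$ is irreducible. So $\chi$ is a power of a monic irreducible polynomial in $\C[U,V][\lambda]$, and the exponent is one by \eqref{rankone}. \qed
\end{proof}

Next we deflate the eigenvalue $t$ in \eqref{param}. Put $\delta(Z):=\det f(Z)$, and for $\delta(Z)\ne0$ define
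\[
h_Z(Y):=f(Z)^{-1}f(ZY).
\]
Since $h_Z(I)=I$, this operator induces an operator $\bar h_Z$ on $\M/\C I$. We identify $\M/\C I$ with the space $\mathfrak s$ of matrices of trace zero. Let
\[
\psi(\lambda;Z,W):=\det\bigl(Y\mapsto\lambda Y-W\bar h_Z(Y)W^{-1}\bigr),\qquad Y\in\mathfrak s.
\]
With $(U,V)$ as in \eqref{param} we have $T_{U,V}(ZY)=tZ\,Wh_Z(Y)W^{-1}$. Consequently
\begin{align}\label{deflate}
\chi(\lambda;U,V)=(\lambda-t)\,t^{N-1}\psi(\lambda/t;Z,W).
\end{align}
Let $\lambda_1,\dots,\lambda_N$ be the roots of $\chi$, which are distinct by Proposition~\ref{irr}. The map \eqref{param} embeds $K(\lambda_1)$ in $\C(Z,W,t)$ and sends $\lambda_1$ to $t$. After this embedding is extended to algebraic closures, the roots of $\psi$ are $\lambda_j/\lambda_1$, $2\le j\le N$.

\begin{Lemma}\label{noconst}
For generic $Z$, no number $\mu$ satisfies $\psi(\mu;Z,W)=0$ for all $W\in\GL$.
\end{Lemma}
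\begin{proof}
Expand $(\det W)^N\psi$ as a polynomial in the entries of $W$. Let $\psi_0\in\C(Z)[\lambda]$ be the monic greatest common divisor of its coefficients. By B\'ezout's identity it suffices to prove that $\psi_0=1$. Suppose not, and let $s(Z)$ be the sum of the roots of $\psi_0$.

The polynomial $\psi_0$ divides the monic polynomial $\psi(\lambda;Z,I)$. Its coefficients therefore lie in the integrally closed ring $\C[Z,1/\delta]$. Whenever $\delta(Z)\ne0$, each root of $\psi_0(\lambda;Z)$ is an eigenvalue of $Y\mapsto Wh_Z(Y)W^{-1}$ for every $W\in\GL$. Moreover, $\psi$ and hence $s$ are unchanged when $Z$ is rescaled.

We claim that $s$ has no pole along the irreducible hypersurface $\delta=0$. Otherwise there are a matrix $Z_0$ with $\rank f(Z_0)=m-1$, a sequence $Z_n\to Z_0$ with $\delta(Z_n)\ne0$, and roots $\mu_n$ of $\psi_0(\lambda;Z_n)$ such that $\delta(Z_n)\mu_n$ does not tend to zero. For every $W$, the number $\delta(Z_n)\mu_n$ is an eigenvalue of
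\[
Y\mapsto W\adj(f(Z_n))\,f(Z_nY)\,W^{-1}.
\]
These numbers are thus bounded, and a subsequence tends to some $c\ne0$. Write $\adj f(Z_0)=xy^\top$, where $x,y\ne0$ and $f(Z_0)x=0$. Then $c$ is an eigenvalue of
\[
Y\mapsto (Wx)\,y^\top f(Z_0Y)\,W^{-1}
\]
for every $W\in\GL$.

Fix $i$. The matrix $xe_i^\top$ is a limit of nonsingular matrices $W^{-1}$ with $W^{-1}e_i=x$, that is, with $Wx=e_i$. Passing to the limit, $c$ is an eigenvalue of $Y\mapsto\ell(Y)e_ie_i^\top$, where $\ell(Y):=y^\top f(Z_0Y)x$. Hence $c=\ell(e_ie_i^\top)$. Summing over $i$ gives
\[
mc=\ell(I)=y^\top f(Z_0)x=0,
\]
a contradiction. The claim follows. So $s$ is a polynomial that is homogeneous of degree zero, and it equals a constant $\kappa$.

We conclude that for some nonempty $J\subset\{2,\dots,N\}$,
\begin{align}\label{linear}
\sum_{j\in J}\lambda_j=\kappa\lambda_1.
\end{align}
The ring $\C[U,V][\lambda_1,\dots,\lambda_N]$ is integral over $\C[U,V]$, so evaluation at $(U_0,V_0)$ extends to it. By \eqref{rankone}, the extension sends one root to $\tau$ and all others to zero. Since $\Gamma_f$ is transitive, we may choose which root is sent to $\tau$. Choosing $\lambda_1$ in \eqref{linear} gives $\kappa=0$. Choosing $\lambda_j$ with $j\in J$ then gives $\tau=0$, which is false. \qed
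\end{proof}

We now recall some facts on similarity classes; see, e.g., \cite{Gant}. For $Y\in\mathfrak s$, let $\pi(Y)$ be the partition $\pi_1\ge\pi_2\ge\cdots$ of $m$ formed by the degrees of the nonconstant invariant factors of $Y$. For nilpotent $Y$ this is the Jordan type. The number of parts of $\pi(Y)$ is the largest geometric multiplicity of an eigenvalue. The centralizer of $Y$ in $\M$ has dimension
\begin{align}\label{cent}
z(\pi)=\sum_i(2i-1)\pi_i=m+2\sum_{j\ge1}(m-\pi_1-\cdots-\pi_j).
\end{align}
Finally, $\pi_1+\cdots+\pi_j$ is the largest dimension of a $Y$-invariant subspace generated by $j$ vectors. It follows that
\[
\Sigma_\pi:=\{Y\in\mathfrak s:\ \pi_1(Y)+\cdots+\pi_j(Y)\le\pi_1+\cdots+\pi_j\text{ for all }j\}
\]
is a closed cone. If $\pi$ has $k$ parts, every element of $\Sigma_\pi$ has an eigenvalue of geometric multiplicity at least $k$.

\begin{Lemma}\label{genericZ}
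Let $\pi$ be a partition of $m$ with $k$ parts, where $2\le k\le m-1$. For generic $Z\in\Omega$ there is a nilpotent matrix $Y$ of type $\pi$ with $\bar h_Z(Y)\notin\Sigma_\pi$.
\end{Lemma}
\begin{proof}
Fix a nilpotent $Y_0$ of type $\pi$. For $t\in\C$, consider the pairs $(P,Q)\in G$ with
\begin{align}\label{bad}
f\bigl(P(Y_0-tI)Q\bigr)\in\R_{m-k}.
\end{align}
The matrix $PY_0Q$ runs through all matrices of rank $m-k$. By Lemma~\ref{rank}, the pairs satisfying \eqref{bad} with $t=0$ form a proper closed subset of $G$. For each $t\ne0$ the matrix $Y_0-tI$ is nonsingular, so \eqref{bad} defines a subset of codimension at least $k^2\ge4$. The union over $t\ne0$ has codimension at least three.

Hence, for generic $(P,Q)$, condition \eqref{bad} fails for every $t$. The products $Z=PQ$ of such pairs include a dense open set. For $Z\in\Omega$ of this form put $Y=Q^{-1}Y_0Q$. Then
\[
h_Z(Y)-tI=f(Z)^{-1}f\bigl(P(Y_0-tI)Q\bigr)
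\]
has rank greater than $m-k$ for all $t$. So every geometric multiplicity of $\bar h_Z(Y)$ is less than $k$. \qed
\end{proof}

Let $c_j(Y)$ be the coefficient of $\lambda^{m-j}$ in $\det(\lambda I-Y)$. By a theorem of Kostant \cite{Kostant}, $c_2,\dots,c_m$ generate a prime ideal of $\C[\mathfrak s]$, and its zero set, the nilpotent cone, has codimension $m-1$. We also use the fact that, in a proper flat family of schemes of finite type over $\C$, the set of parameters with geometrically integral fibre is open \cite[Th\'eor\`eme~12.2.4]{EGA}. With these tools we obtain the main result of this section.

\begin{Theorem}\label{double}
If $f$ is bijective, linear and not standard, then $\Gamma_f$ is doubly transitive on the roots of $\chi$.
\end{Theorem}
\begin{proof}
We must show that $\chi/(\lambda-\lambda_1)$ is irreducible over $K(\lambda_1)$. By \eqref{deflate}, it suffices that $\psi$ be irreducible over $\C(Z,W)$. Monic factors of $\psi$ have coefficients in the integrally closed ring $\C[Z,1/\delta,W,1/\det W]$, so they can be specialized. It is therefore enough to find one $Z\in\Omega$ for which $\psi$ is irreducible over $\C(W)$.

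Fix $Z\in\Omega$ for which Lemma~\ref{noconst} holds, Lemma~\ref{genericZ} holds for all $\pi$ covered there, and $\psi$ has distinct roots over $\C(W)$. Write $h=\bar h_Z$. For $\mu\ne0$ let
\[
\mathcal D_\mu:=\{W\in\GL:\psi(\mu;Z,W)=0\},
\]
a proper closed subset of $\GL$. We shall show that for all but finitely many $\mu$ it has at most one component of dimension $N-1$.

Put $\nu=1/\mu$. A matrix $W$ lies in $\mathcal D_\mu$ if and only if
\begin{align}\label{eigen}
Wh(Y)W^{-1}=\mu Y\quad\text{for some }0\ne Y\in\mathfrak s.
\end{align}
Such a $Y$ satisfies $\pi(h(Y))=\pi(Y)$ and belongs to the cone
\[
\N_\nu:=\{Y\in\mathfrak s:\ c_j(Y)=\nu^jc_j(h(Y)),\ 2\le j\le m\}.
\]
These equations also make sense at $\nu=0$, where they define the nilpotent cone. We sort the solutions $(W,Y)$ of \eqref{eigen} by $\pi=\pi(Y)$. The partition $(1,\dots,1)$ does not occur, because it forces $Y=0$.
\begin{itemize}
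\item[1.] Let $\pi$ have $k$ parts, $2\le k\le m-1$. Then $Y$ lies in the closed cone
\[
\N_\nu\cap\Sigma_\pi\cap h^{-1}(\Sigma_\pi).
\]
By \eqref{cent}, $\N_0\cap\Sigma_\pi$ consists of the irreducible nilpotent class of type $\pi$, of dimension $N-z(\pi)$, and finitely many classes of smaller dimension. By Lemma~\ref{genericZ}, the class of type $\pi$ is not contained in $h^{-1}(\Sigma_\pi)$. The displayed cone thus has dimension at most $N-z(\pi)-1$ at $\nu=0$. Fibre dimension is upper semicontinuous in the projectivized family, so the same bound holds for all but finitely many $\nu$.

For each $Y$, the matrices $W$ in \eqref{eigen} form a set of dimension at most $z(\pi)$. The pairs $(W,Y)$ therefore form a set of dimension at most $N-1$. Since $Y$ may be rescaled, they account for a subset of $\mathcal D_\mu$ of dimension at most $N-2$.

\item[2.] Let $\pi=(m)$. Over a neighbourhood of $\nu=0$, the equations of $\N_\nu$ define complete intersections in $\mathbb P(\mathfrak s)$, and hence a proper flat family. Its fibre at $\nu=0$ is integral by Kostant's theorem. So $\N_\nu$ is irreducible for all but finitely many $\nu$.

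On the open subset of $\N_\nu$ where $Y$ and $h(Y)$ are both nonderogatory, $h(Y)$ is similar to $\mu Y$. There the solutions $W\in\M$ of $Wh(Y)=\mu YW$ form a vector bundle of rank $m$. The pairs $(W,Y)$ with $\pi=(m)$ form an open subset of this bundle, so their set is irreducible or empty.
\end{itemize}
Every component of $\mathcal D_\mu$ of dimension $N-1$ must therefore be the closure of the image of the set in item 2. This proves the assertion on $\mathcal D_\mu$.

Suppose now that $\psi$ had two distinct irreducible factors. They define distinct irreducible hypersurfaces in $\GL\times\C$, each of dimension $N$. By Lemma~\ref{noconst}, $\lambda$ is not constant on either of them. For all but finitely many $\mu$, their fibres over $\lambda=\mu$ have dimension $N-1$ and meet in dimension at most $N-2$. This gives two components of $\mathcal D_\mu$ of dimension $N-1$, a contradiction. Since $\psi$ has no repeated factor, it is irreducible. \qed
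\end{proof}

\section{The Galois group of Eq.~\eqref{eq}}
To find a transposition, we make $U$ and $V$ diagonal and strongly graded, and let the second and third largest eigenvalues collide. Two things must be checked: that these two eigenvalues are exchanged, and that no smaller ones are exchanged at the same time. The first depends on a few minors of $f$.

For vectors $p_i,q_i,x_i,y_i\in\C^m$, $i=1,2$, put
\begin{align*}
E_1&=f(x_1y_1^\top),&E_2&=f(x_1y_2^\top),&E_3&=f(x_2y_1^\top),\\
\ell_1(E)&=p_1^\top Eq_1,&\ell_2(E)&=p_1^\top Eq_2,&\ell_3(E)&=p_2^\top Eq_1.
\end{align*}
Let $\Phi=(\ell_s(E_t))_{3\times3}$, and for $s,t\in\{2,3\}$ let $\phi_{st}=\Phi_{11}\Phi_{st}-\Phi_{s1}\Phi_{1t}$. Sylvester's determinant identity reads
\begin{align}\label{sylv}
\Phi_{11}\det\Phi=\phi_{22}\phi_{33}-\phi_{23}\phi_{32}.
\end{align}

\begin{Lemma}\label{minors}
If $f$ is bijective, linear and not standard, then $\Phi_{11}$, the four $\phi_{st}$ and $\det\Phi$ are nonzero polynomials in the eight vectors.
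\end{Lemma}
\begin{proof}
The claim on $\Phi_{11}$ is clear.

Let $\rank E\ge2$, and suppose that $E'q=c(q)Eq$ for a scalar $c(q)$ whenever $Eq\ne0$. If $Eq$ and $Eq'$ are independent, then $c(q)=c(q+q')=c(q')$. So $c$ is constant on a dense set, and $E'$ is a multiple of $E$. In other words, if $\rank E\ge2$ and $E'$ is not a multiple of $E$, then $Eq$ and $E'q$ are independent for some $q$. Likewise $p^\top E$ and $p^\top E'$ are independent for some $p$.

By Theorem~\ref{MM} we may choose $x_1,y_1$ with $\rank E_1\ge2$. Take $x_2$ independent of $x_1$ and $y_2$ independent of $y_1$. Then neither $E_2$ nor $E_3$ is a multiple of $E_1$. The preceding observation shows that each $\phi_{st}$ is a nonzero polynomial.

For $\det\Phi$ we use the following fact twice. If two subspaces of dimension at least two contain a common vector $w_1\ne0$, and their sum has dimension at least three, then there are $w_2$ in the first and $w_3$ in the second such that $w_1,w_2,w_3$ are independent.

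Fix generic $p_1,q_1$, and put $L(E)=(p_1^\top E,\,Eq_1)$ and $\beta(x,y)=L(f(xy^\top))$. The values of $\beta$ span the range of $L$, which has dimension $2m-1\ge3$. Since $\phi_{22}$ and $\phi_{33}$ are nonzero, the subspaces $\beta(x,\C^m)$ and $\beta(\C^m,y)$ have dimension at least two for generic $(x,y)$. If their sum were generically two-dimensional, they would coincide. They would then be independent of $x$ and $y$ and would contain all values of $\beta$, which is impossible. By the fact above, $L(E_1),L(E_2),L(E_3)$ are independent for generic $x_1,x_2,y_1,y_2$.

Now restrict the functionals $\ell_s$ to the three-dimensional span of $E_1,E_2,E_3$, on which $L$ is injective. As $q_2$ and $p_2$ vary, $\ell_2$ and $\ell_3$ run through two subspaces whose sum is the whole dual space. Both contain $\ell_1\ne0$, and both have dimension at least two because $\phi_{22}$ and $\phi_{33}$ are nonzero. The same fact gives $p_2,q_2$ with $\det\Phi\ne0$. \qed
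\end{proof}

From now on a \emph{diagram} is a Young diagram in the $m\times m$ square. Thus it is a set $\pi=\{(i,j):j\le\pi_i\}$ with $m\ge\pi_1\ge\cdots\ge\pi_m\ge0$. We write $|\pi|$ for its number of cells and $\pi'_j$ for the length of its $j$th column. Let $F_\pi$ be the principal minor, on the cells of $\pi$, of the matrix of $f$ in the basis of matrix units, with $F_\emptyset=1$.

Choose real numbers
\begin{gather*}
a_1=b_1=0,\qquad a_2=b_2=1,\\
2<a_3<\cdots<a_m,\qquad 2<b_3<\cdots<b_m,
\end{gather*}
such that $1,a_3,\dots,a_m,b_3,\dots,b_m$ are linearly independent over $\mathbb Q$. Put
\[
\omega(\pi):=\sum_{(i,j)\in\pi}(a_i+b_j),\qquad \mathbf p(\pi):=(|\pi|,\omega(\pi))\in\mathbb R^2.
\]
For $\varepsilon>0$ and $c\in\C^*$ let
\begin{align}\label{graded}
U=\diag(1,\varepsilon,\varepsilon^{a_3},\dots,\varepsilon^{a_m}),\qquad
V=\diag(1,c\varepsilon,\varepsilon^{b_3},\dots,\varepsilon^{b_m}).
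\end{align}

\begin{Lemma}\label{expand}
A bijective linear operator that is not standard is equivalent to an operator $f$ with the following two properties.
\begin{itemize}
\item[a.] The numbers $F_{(1)}$, $F_{(2)}$, $F_{(1,1)}$, $F_{(2,1)}$ and $F_{(2)}F_{(1,1)}-F_{(1)}F_{(2,1)}$ are nonzero.
\item[b.] For $U,V$ as in \eqref{graded} and $\varepsilon\to0$,
\begin{align}\label{asym}
\chi(\lambda;U,V)=\sum_{\pi:\,F_\pi\ne0}(-1)^{|\pi|}F_\pi\,c^{\pi'_2}\,\varepsilon^{\omega(\pi)}\bigl(1+o(1)\bigr)\lambda^{N-|\pi|}.
\end{align}
The terms $o(1)$ do not depend on $\lambda$ and are uniform for $c$ in compact subsets of $\C^*$.
\end{itemize}
\end{Lemma}
\begin{proof}
Replace $f$ by $P_1f(P_2XQ_2)Q_1$ with generic $P_1,Q_1,P_2,Q_2$. Let $p_i^\top$ and $y_i^\top$ be the rows of $P_1$ and $Q_2$, and let $q_i$ and $x_i$ be the columns of $Q_1$ and $P_2$. The principal submatrix of the new operator on the cells $(1,1),(1,2),(2,1)$ is then $\Phi$. By \eqref{sylv}, the five numbers in (a) are $\Phi_{11}$, $\phi_{22}$, $\phi_{33}$, $\det\Phi$ and $\phi_{23}\phi_{32}$. So (a) follows from Lemma~\ref{minors}.

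For (b) we use the skew Cauchy decomposition \cite[Section~4.1]{Howe}. Under the maps $X\mapsto UXV$, the space $\Lambda^k\M$ is a direct sum of irreducible subspaces $\mathcal V_\pi$, one for each diagram with $k$ cells. The highest weight vector $e_\pi$ of $\mathcal V_\pi$ is the exterior product of the matrix units in $\pi$. Let $f_\pi:\mathcal V_\pi\to\mathcal V_\pi$ be the corresponding diagonal block of $\Lambda^kf$. The coefficient of $\lambda^{N-k}$ in $\chi$ is
\[
(-1)^k\tr\Lambda^kT_{U,V}=(-1)^k\sum_{|\pi|=k}\tr\bigl(\rho_\pi(U,V)f_\pi\bigr),
\]
where $\rho_\pi(U,V)$ is the action of $X\mapsto UXV$ on $\mathcal V_\pi$.

A diagram is the only set of cells with its row and column counts, by Lemma~\ref{young}(a) in the Appendix. Hence $e_\pi$ spans its weight space in $\Lambda^k\M$, and the diagonal entry of $f_\pi$ at $e_\pi$ is $F_\pi$. The pair \eqref{graded} multiplies $e_\pi$ by $c^{\pi_2'}\varepsilon^{\omega(\pi)}$. On every other weight space of $\mathcal V_\pi$ it acts with a strictly larger power of $\varepsilon$, because $(a_i)$ and $(b_j)$ are strictly increasing.

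It remains to see that $F_\pi=0$ forces $f_\pi=0$. Passing to the equivalent operator replaced the original block by its product with $\rho_\pi(P_1,Q_1)$ on the left and $\rho_\pi(P_2,Q_2)$ on the right. Since $\mathcal V_\pi$ and its dual are irreducible, a nonzero block has a nonzero entry at $e_\pi$ after a generic such replacement. There are finitely many diagrams, so (b) follows. \qed
\end{proof}

\begin{Proposition}\label{transp}
If $f$ is bijective, linear and not standard, then $\Gamma_f$ contains a transposition.
\end{Proposition}
\begin{proof}
Assume that $f$ is as in Lemma~\ref{expand}. Consider the lower convex hull of the points $\mathbf p(\pi)$ with $F_\pi\ne0$. It runs from abscissa $0$ to abscissa $N$, since $\det f\neq0$.

For an edge of slope $\sigma$, substitute $\lambda=\varepsilon^\sigma x$ in \eqref{asym} and divide by the lowest power of $\varepsilon$. As $\varepsilon\to0$, the result tends to the edge polynomial
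\[
\sum_{\pi:\ \mathbf p(\pi)\text{ on the edge}}(-1)^{|\pi|}F_\pi\,c^{\pi_2'}x^{N-|\pi|}.
\]

The cell $(1,1)$ contributes $0$ to $\omega$, the cells $(1,2)$ and $(2,1)$ contribute $1$, and every other cell contributes at least $2$. Thus the first edge joins $(0,0)$ to $(1,0)$, and its polynomial has the single nonzero root $F_{(1)}$. The second edge joins $(1,0)$ to $(3,2)$ and carries exactly the diagrams $(1),(2),(1,1),(2,1)$. Its nonzero roots are those of
\begin{align}\label{quad}
F_{(1)}x^2-\bigl(F_{(2)}c+F_{(1,1)}\bigr)x+F_{(2,1)}c.
\end{align}
All later edges involve only diagrams with at least three cells. By Lemma~\ref{young}(b), each of these edges carries exactly two diagrams, one at each end. Its nonzero roots therefore solve an equation $x^d=\gamma c^n$ with integers $d\ge1$ and $n$ and a constant $\gamma\ne0$. They are simple and unbranched for $c\ne0$.

The discriminant of \eqref{quad} is
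\[
D(c)=\bigl(F_{(2)}c+F_{(1,1)}\bigr)^2-4F_{(1)}F_{(2,1)}c.
\]
This is a quadratic polynomial with $D(0)\ne0$. Its own discriminant is
\[
16F_{(1)}F_{(2,1)}\bigl(F_{(1)}F_{(2,1)}-F_{(2)}F_{(1,1)}\bigr)\ne0.
\]
Hence $D$ has a simple root $c_0\ne0$. Let $c$ run once around a small circle centred at $c_0$, with $0$ and the other root of $D$ outside it. The two roots of \eqref{quad} are exchanged, and every other nonzero root of an edge polynomial returns to itself.

On this circle the nonzero roots of each edge polynomial are simple, and there are $N$ of them in total. By Rouch\'e's theorem, for small $\varepsilon$ each such root $x(c)$ is followed by exactly one root of $\chi$, of the form $\varepsilon^\sigma(x(c)+o(1))$, uniformly on the circle. For a fixed small $\varepsilon$, the roots of $\chi$ thus stay distinct along the loop \eqref{graded}, and their monodromy is a transposition. Every monodromy permutation belongs to $\Gamma_f$. \qed
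\end{proof}

We can now state the classification.

\begin{Theorem}\label{main}
Let $m\ge2$, and let $f$ be a bijective linear operator on $\C^{m\times m}$. The Galois group $\Gamma_f$ of the polynomial \eqref{Delta} over $\C(A,B)$ is as follows.
\begin{itemize}
\item[a.] If $f(X)=PXQ$, then $\Gamma_f\cong S_m\times S_m$, acting transitively on the $m^2$ roots.
\item[b.] If $f(X)=PX^\top Q$, then $\Gamma_f\cong(\{\pm1\}\wr S_m)/\{\pm1\}$, a group of order $2^{m-1}m!$.
\item[c.] In every other case, $\Gamma_f=S_{m^2}$.
\end{itemize}
\end{Theorem}
\begin{proof}
A doubly transitive group that contains one transposition contains all of them. So (c) follows from Theorem~\ref{double} and Proposition~\ref{transp}.

In (a) and (b) we may take $P=Q=I$. In (a) the roots are the products $\alpha_i\beta_j$ of the eigenvalues of $U$ and $V$. Their row and column sums are $\alpha_i\tr V$ and $\beta_j\tr U$. The splitting field is thus generated by all $\alpha_i$ and $\beta_j$, and its group is $S_m\times S_m$.

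In (b), let $UV^\top x_i=z_i^2x_i$ with a basis of eigenvectors $x_i$. Then
\[
T_{U,V}(x_ix_j^\top V)=z_j^2\,x_jx_i^\top V.
\]
The roots are therefore $z_i^2$ and $\pm z_iz_j$ for $i<j$. The polynomial $\det(z^2I-UV^\top)$ specializes to the general monic even polynomial of degree $2m$, so its Galois group is the group $\{\pm1\}\wr S_m$ of signed permutations of the $z_i$. The only ones that fix all roots of $\chi$ are the identity and the simultaneous change of all signs. \qed
\end{proof}

\begin{Remark}\rm
The proof shows that in cases (a) and (b) the generic operator $T_{U,V}$ has eigenmatrices of rank one. They supply the first step of the substitution in the Schur methods \cite{BS,DD}. In case (c), Proposition~\ref{irr} shows that for generic coefficients every eigenmatrix is nonsingular.
\end{Remark}

\section{Some further remarks on Eq.~\eqref{eq}}
For standard $f$, the spectrum is obtained from at most two eigenvalue problems of order $m$ and from square roots. The next result shows that nothing similar exists for other $f$. Its model of computation, with radicals and roots of polynomials of bounded degree, is of the kind used in \cite{BDEG}.

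\begin{Corollary}\label{tower}
Let $m\ge3$, and let $f$ be bijective, linear and not standard. Let $K=K_0\subset K_1\subset\cdots\subset K_s$ be fields. Suppose that each $K_{i+1}$ is obtained from $K_i$ by adjoining a radical, or a finite eigenvalue of a regular pencil over $K_i$ of order less than $m^2$. Then $\Delta_f$ is irreducible over $K_s$. In particular, none of its roots lies in $K_s$.
\end{Corollary}
\begin{proof}
Enlarge the tower by adjoining, at each step, all roots of the polynomial concerned. Each step is then a Galois extension whose group is cyclic or has order at most $(N-1)!$.

Suppose that the Galois group of $\Delta_f$ over $K_i$ contains the alternating group $A_N$, as it does for $i=0$. Its group over $K_{i+1}$ is a normal subgroup, and the quotient is cyclic or has order at most $(N-1)!<N!/2$. This normal subgroup is therefore nontrivial. Since $N\ge5$, it contains $A_N$. By induction the group over $K_s$ is transitive. \qed
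\end{proof}

The solvability condition for the $\top$-Sylvester equation has two parts, one on a single eigenvalue and one on pairs of eigenvalues \cite{BK}. Such a splitting characterizes the transpose.

\begin{Corollary}\label{factor}
Let $m\ge2$ and let $f$ be bijective and linear. The determinant of $X\mapsto AX+f(X)B$ is reducible in $\C[A,B]$ if and only if $f(X)=PX^\top Q$ for some nonsingular $P,Q$.
\end{Corollary}
\begin{proof}
Suppose that $\Delta_f(1;A,B)=d_1(A,B)d_2(A,B)$. Then
\[
\Delta_f(\lambda;A,B)=d_1(\lambda A,B)\,d_2(\lambda A,B).
\]
In cases (a) and (c) of Theorem~\ref{main} the group $\Gamma_f$ is transitive, so one factor, say $d_1$, does not involve $A$. It is homogeneous, being a factor of a homogeneous polynomial. It does not vanish at $B=0$, because $\Delta_f(1;I,0)=1$. Hence it is constant.

In case (b), the eigenvalues $z_i^2$ found above show that $\det(A+PB^\top Q^\top)$ is a factor. Its degree is $m<N$. \qed
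\end{proof}

The classification carries over to the periodic system
\begin{align}\label{periodic}
A_kX_{k+1}+f_k(X_k)B_k=C_k,\qquad 1\le k\le r,\quad X_{r+1}=X_1.
\end{align}
For nonsingular $A_k$ put $T_k(X)=-A_k^{-1}f_k(X)B_k$. The system is uniquely solvable if and only if $1$ is not an eigenvalue of $T_r\circ\cdots\circ T_1$.

\begin{Theorem}\label{systems}
Let $m\ge2$, and let $f_1,\dots,f_r$ be bijective linear operators on $\M$, at least one of which is not standard. Then the characteristic polynomial of $T_r\circ\cdots\circ T_1$ has Galois group $S_{m^2}$ over $\C(A_1,B_1,\dots,A_r,B_r)$.
\end{Theorem}
\begin{proof}
Let $\varphi$ and $\varphi'$ be bijective linear operators. Suppose that $\varphi'\circ g\circ\varphi$ is standard for every $g(X)=UXV$ with $(U,V)\in G$. Then $g(\varphi(\R_1))=\varphi'^{-1}(\R_1)$ for all such $g$. Thus $\varphi(\R_1)$ is a closed $G$-invariant set of the same dimension as $\R_1$, and so it equals $\R_1$. Hence $\varphi$ is standard, and then so is $\varphi'$.

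Applying this repeatedly, we can fix nonsingular $A_k,B_k$ for $k<r$ so that $f_r\circ T_{r-1}\circ\cdots\circ T_1$ is not standard. By Theorem~\ref{main}, the specialized polynomial has distinct roots and Galois group $S_N$ over $\C(A_r,B_r)$. The group of a specialization with distinct roots is a subgroup of the original group. \qed
\end{proof}

\begin{Remark}\rm
The framework of \cite{Chiang} also includes conjugate-linear operators. Let $f(X)=f_0(\overline X)$ with $f_0$ bijective and linear, and let $T(X)=Uf(X)V$ with $U=-A^{-1}$ and $V=B$. The operator
\[
T^2(X)=Uf_0\bigl(\overline U\,\bar f_0(X)\,\overline V\bigr)V,\qquad \bar f_0(X):=\overline{f_0(\overline X)},
\]
is complex linear. If $T^2(X)=X\ne0$, then $T$ fixes both $X+T(X)$ and $\mathrm i(X-T(X))$, and one of them is nonzero. So Eq.~\eqref{eq} is uniquely solvable if and only if $1$ is not an eigenvalue of $T^2$.

The entries of $U,\overline U,V,\overline V$ are algebraically independent, and Theorem~\ref{systems} applies with $r=2$. If $f_0$ is not standard, the characteristic polynomial of $T^2$ therefore has Galois group $S_{m^2}$ over the field of complex rational functions in the real and imaginary parts of the entries of $A$ and $B$.
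\end{Remark}

\begin{example}\rm
Consider the $(m^2)!$ entry permutations of \cite[Example~4.1]{Chiang}. If $X\mapsto PXQ$ permutes the matrix units, then $P$ and $Q$ are monomial, and they can be taken to be permutation matrices. The same holds for $X\mapsto PX^\top Q$. So exactly $2(m!)^2$ entry permutations are standard, and all the others have $\Gamma_f=S_{m^2}$.

One of these others is the operator of period two that merely exchanges $x_{11}$ and $x_{12}$. It is not standard because it maps $(e_1+e_2)e_1^\top$ to a matrix of rank two.

For each nonstandard entry permutation, $\Delta_f$ has integer coefficients, and its group over $\mathbb Q(A,B)$ is also $S_{m^2}$. Order the pairs of integer matrices $(A,B)$ by their largest absolute entry. By Hilbert's irreducibility theorem \cite[Chapter~3]{Serre}, those for which $\Delta_f(\lambda;A,B)$ has Galois group $S_{m^2}$ over $\mathbb Q$ have density one.
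\end{example}

\section{Concluding remark}
For generic complex coefficients and a bijective linear operator $f$, the spectrum of Eq.~\eqref{eq} has one of three Galois groups. Up to multiplication by fixed matrices, the identity and the transpose are the only operators for which this group is smaller than $S_{m^2}$. For $m\ge3$ they are therefore the only ones whose spectrum reduces to smaller eigenvalue problems.

These statements concern the spectrum and not the cost of solving the equation, whose solution is a rational function of $A$, $B$ and $C$. Special coefficients may also admit reductions that generic ones do not. Rectangular unknowns and singular operators $f$ have not been treated here.

\section*{Appendix: A lemma on Young diagrams}
\setcounter{Lemma}{0}
\renewcommand{\theLemma}{A.\arabic{Lemma}}
We use the notation of Section~3 and write $1_\pi$ for the indicator function of a diagram $\pi$.

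\begin{Lemma}\label{young}
\begin{itemize}
\item[a.] Let $\eta$ be a real function on the $m\times m$ square that is nonnegative on a diagram $\pi$ and nonpositive outside it. If all row and column sums of $\eta$ vanish, then $\eta=0$.
\item[b.] Let $\pi,\rho,\sigma$ be diagrams with at least three cells each, and let $\theta\in(0,1)$ be rational. If $\mathbf p(\pi)=\theta\mathbf p(\rho)+(1-\theta)\mathbf p(\sigma)$, then $\pi=\rho=\sigma$. In particular, distinct diagrams with at least three cells have distinct points, and no three of these points lie on a nonvertical line.
\end{itemize}
\end{Lemma}
\begin{proof}
(a) The sum $\sum_{i,j}\eta(i,j)(\pi_i-j+\frac12)$ is a combination of row and column sums, so it vanishes. The factor $\pi_i-j+\frac12$ is positive on $\pi$ and negative elsewhere. Every term is thus nonnegative, and $\eta=0$.

(b) The function $\eta=1_\pi-\theta1_\rho-(1-\theta)1_\sigma$ has rational values and the signs required in (a). Let $r_i$ and $s_j$ be its row and column sums. The hypothesis says that
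\[
\sum_ir_i=\sum_js_j=0,\qquad\sum_ia_ir_i+\sum_jb_js_j=0.
\]
By linear independence over $\mathbb Q$, we have $r_i=s_j=0$ for $i,j\ge3$, and
\[
r_1=-r_2=s_2=-s_1=:\xi.
\]
These relations keep their form when rows and columns are interchanged. We may therefore assume that $\pi$ has at least two columns.

A column that misses $\pi$ has index at least three. On it $\eta$ is nonpositive with sum zero, so $\eta$ vanishes there. Hence $\eta\ge0$ on the first row, and $\xi=r_1\ge0$.

If $\pi$ has at least two rows, the same argument gives $-\xi=s_1\ge0$. If $\pi$ is a single row, then $\eta$ vanishes on the rows $i\ge3$, so $\rho$ and $\sigma$ have at most two rows. Having at least three cells, both contain the cell $(1,2)$. Thus $\eta(1,2)=0$ and $\xi=s_2=\eta(2,2)\le0$.

In either case $\xi=0$. By (a) we get $\eta=0$, which forces $\pi=\rho=\sigma$.

For the last assertion, take $\rho=\sigma$ to see that $\mathbf p$ is injective on these diagrams. For three distinct points on a nonvertical line, $\theta$ is determined by their integer abscissas and is therefore rational. \qed
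\end{proof}

\end{document}
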